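\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hmax}{\lVert h\rVert_\infty}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{res}[thm]{Result}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Query complexity of dissipative quantum eigenvalue transformation via approximate analytic continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
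\maketitle

\begin{abstract}
We study the number of queries needed to prepare a state proportional to $h(A)\psi$ with error $\epsilon$. Here $A$ is block encoded with factor $\alpha$ and satisfies $A+A^\dagger\succeq0$, the function $h$ is bounded and holomorphic on the right half-plane and continuous up to its boundary, and a factor-two estimate $\nu$ of $\norm{h(A)\psi}$ is given. For every such $h$ and every budget of queries to $\psi$, we show that the matrix query complexity is a sum of two terms. One is a relative condition number. The other is $(\alpha/\delta)\log(1/\epsilon)$, where $\delta$ is the distance over which an approximation of $h$ can be continued with controlled growth. The upper and lower bounds match up to constant factors in the query counts and the error, an additive $\log(\hmax/(\epsilon\nu))$, and an arbitrarily small fixed fraction of the allowed range of $\norm A$. If $h$ is a Laplace transform that can be truncated at time $T\ge1/\alpha$, then $\Or(r)$ queries to $\psi$ and $\Or(\alpha T(r+\log(1/\epsilon)))$ queries to $A$ suffice, where $r=\hmax/\nu$. This improves both query bounds of the Lap-LCHS algorithm [An, Childs, Lin, Ying, arXiv:2411.04010]. We do not optimize gate counts.
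\end{abstract}

\tableofcontents

\section{Introduction}

The solution of a linear problem is often the action of a matrix function on a vector. Differential equations lead to $e^{-TA}\psi$, fractional problems to $A^{-p}\psi$, and equations with a mass matrix to $e^{-TA^{-1}}\psi$. A quantum algorithm for such an eigenvalue transformation receives a block encoding of $A$ with factor $\alpha$ and a circuit that prepares the unit vector $\psi$. It must output a state proportional to $h(A)\psi$. When $A$ is not normal, the quantum singular value transformation (QSVT)~\cite{GSLW19} does not apply directly. Either oracle can dominate the cost, so we count their uses separately.

An, Childs, Lin and Ying~\cite{ACLY24} treat matrices with $A+A^\dagger\succeq0$ and functions
\begin{equation}\label{eq:laplace}
h(z)=\int_0^\infty g(t)e^{-zt}\ud t,\qquad g\in L^1(\RR_+).
\end{equation}
Let $\nu=\norm{h(A)\psi}$, and choose $T$ with $\int_T^\infty|g|=\Or(\epsilon\nu)$. Their Laplace transform based linear combination of Hamiltonian simulation (Lap-LCHS) makes
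\begin{equation}\label{eq:old}
\Or\Bigl(\frac{\norm g_{1}}{\nu}\,\alpha T\log^{1/\beta}\frac{\norm g_1}{\epsilon\nu}\Bigr)\ \text{ queries to }A
\quad\text{and}\quad
\Or\Bigl(\frac{\norm g_{1}}{\nu}\Bigr)\ \text{ queries to }\psi,
\end{equation}
for any fixed $\beta\in(0,1)$. We improve both bounds and prove a converse that applies to each individual function $h$.

\subsection{Related works}

One line of work improves the block encoding of $h(A)$. Low and Somma~\cite{LS25} block encode $e^{-TA}$ with $\Or(\alpha T\log(1/\epsilon))$ queries, which allows $\beta=1$ in~\eqref{eq:old}. Wider classes of functions have been reached through Faber polynomials~\cite{LS24}, contour integrals~\cite{JA26}, regular block encodings~\cite{GLS26}, Weyl calculus~\cite{NY26} and combinations of Hermitian matrices~\cite{WLCL26}. Transducer-based linear combination of unitaries~\cite{ADSZZ26} reduces the block encoding factor at a weighted average cost, up to logarithms. Wang et al.~\cite{WZD26} attain the optimal factor, up to a constant, for polynomials on convex sets and for Mittag-Leffler functions. When any of these block encodings is followed by amplitude amplification, its full cost is paid in every round.

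A second line of work avoids this repetition. Gao, Ji and Liu~\cite{GJL26} and Low~\cite{Low26} solve a linear system coarsely and then refine the result with matrix queries alone. Reference~\cite{Proj26} uses residual correction to obtain additive bounds for projected linear systems and linear differential equations. For $e^{-TA}$ with $A=C^\dagger C+iH$ and oracles for $C$ and $H$, Chin et al.~\cite{CGTM26} prove matching upper and lower bounds in which the amplification ratio and the precision decouple; see also~\cite{Feed26}. Together with~\cite{WZD26}, these are the closest results to our upper bound.

The matrix query lower bounds in this literature are stated for particular functions, such as the exponential and the inverse, or for the hardest function in a class. For Hermitian matrices, approximate degree gives lower bounds for general functions~\cite{MS24}. The adversary bound characterizes coherent state conversion at constant error~\cite{LMRSS11}, but does not determine the dependence on the precision. We know of no answer to the following question for non-normal matrices.

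\begin{quote}
\textit{Given a function $h$, a precision and a budget of queries to $\psi$, how many queries to $A$ are necessary and sufficient?}
\end{quote}

\subsection{Contribution and main idea}

We assume that $h$ is bounded and continuous on $\Re z\ge0$ and holomorphic inside, that $A+A^\dagger\succeq0$, and that $\nu$ is a known factor-two estimate of $\norm{h(A)\psi}$. Put $r=\hmax/\nu$.

Our answer is stated in terms of a holomorphic function $F$ with $\norm{F(A)\psi-h(A)\psi}\le\epsilon\nu$ on all promised inputs. Suppose that $F$ extends a distance $\delta$ beyond the half-disk that contains the numerical ranges, and is bounded there by $K$. Let $\kappa$ bound the relative first-order change of $F(A)\psi$ when $A$ is coupled to any matrix that violates the assumptions on $A$ by at most $\delta$. We call $F$ an \emph{$\epsilon$-continuation} of $h$ (Definition~\ref{def:cont}).

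\begin{res}[Informal version of Theorem~\ref{thm:upper}]\label{res:upper}
An $\epsilon$-continuation gives an algorithm with error $\Or(\epsilon)$ that makes $\Or(K/\nu)$ queries to $\psi$ and
$\Or\bigl(\kappa+\frac{\alpha}{\delta}\log\frac1\epsilon\bigr)$
queries to $A$.
\end{res}

\begin{res}[Informal version of Theorem~\ref{thm:lower}]\label{res:lower}
Fix $\theta<1$, let $\epsilon$ be small, and suppose that the output norm $\nu$ is attained with $\norm A\le\theta\alpha$. If some algorithm achieves error $\epsilon$ in all dimensions with $m$ queries to $\psi$ and $q$ queries to $A$, then $h$ has an $\Or(\epsilon)$-continuation for $\norm A\le\theta\alpha$ with
\[
\frac K\nu=\Or(m),\qquad \kappa+\frac{\alpha}{\delta}\log\frac1\epsilon=\Or\Bigl(q+\log\frac r\epsilon\Bigr).
\]
\end{res}

Up to the stated losses, the algorithm of Result~\ref{res:upper} therefore matches every other algorithm in both query counts at once. The competitor may use postselection and output a mixed state, and it need not block encode $h(A)$. Truncating~\eqref{eq:laplace} gives an explicit continuation.

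\begin{res}[Informal version of Corollary~\ref{cor:laplace}]\label{res:laplace}
If $h$ has the form~\eqref{eq:laplace}, $\int_T^\infty|g|\le\epsilon\nu$ and $\alpha T\ge1$, then error $\Or(\epsilon)$ is achieved with $\Or(r)$ queries to $\psi$ and
\[
\Or\Bigl(\frac{\alpha}{\nu}\min\Bigl\{T\hmax,\int_0^Tt|g(t)|\ud t\Bigr\}+\alpha T\log\frac1\epsilon\Bigr)
\]
queries to $A$.
\end{res}

Compared with~\eqref{eq:old}, the product has become a sum and $\norm g_1$ has been replaced by $\hmax\le\norm g_1$. The matrix query bound improves in each application analyzed in~\cite{ACLY24} (Table~\ref{tab}). For example, the cost of $e^{-T\sqrt A}\psi$ falls from $\widetilde\Or(\alpha T^2r^3\epsilon^{-2})$ to $\Or(\alpha T^2(r+\epsilon^{-2}))$.

For the upper bound, a minimax argument turns $\kappa$ into a factorization of the divided difference of $F$. This is a form of the Haagerup factorization used for operator Lipschitz functions~\cite{AP16}. The factorization defines a product of reflections that solves the problem coarsely, and one accurate block encoding removes the residual. The circuit techniques are adapted from earlier work: residual correction from~\cite{GJL26,Low26,Proj26}, calling two oracles at different rates from~\cite{BJY24}, and a triangular contour system from~\cite{WZD26}.

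The converse is our main contribution. The polynomial method~\cite{BBCMW01} alone gives only a rational approximation of $h$, because the success probability depends on the input. We run the algorithm on many weakly coupled random blocks, so that this probability depends little on a typical block. This yields polynomials that remain bounded when the input violates the promise. We then use them to continue a smoothed version of $h$ a distance of order $(\alpha/q)\log(1/\epsilon)$ into the left half-plane. The logarithm in this distance is what makes the two bounds meet.

\subsection{Discussion}

Our results concern queries. The remaining operations of the algorithm are reflections about basis states and known unitaries on ancilla registers whose size does not depend on the dimension of $A$. We do not bound the cost of finding or compiling these unitaries, whereas~\cite{ACLY24} describes efficient circuits for its quadrature. We also need an estimate of the output norm, where Lap-LCHS can work with a lower bound. The converse concerns the class of all inputs with a given output norm. Stronger promises, or access to a factor of $A+A^\dagger$ as in~\cite{CGTM26}, can reduce the cost.

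\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the query model. Section~\ref{sec:upper} gives the algorithm, Section~\ref{sec:lower} proves the converse, and Section~\ref{sec:app} treats applications. The appendices contain two technical lemmas and the estimates for the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functions of accretive matrices}

Write $\Re A=(A+A^\dagger)/2$. We call $A$ \emph{accretive} if $\Re A\succeq0$, that is, if $-A$ is dissipative. Let $\cD_R$ be the set of accretive matrices, of all sizes, with norm at most $R$. Let $\cD_R^\delta$ be the set of matrices within operator norm distance $\delta$ of $\cD_R$. The scalars in $\cD_R$ form a closed half-disk $\Omega_R$, and those in $\cD_R^\delta$ form its closed $\delta$-neighborhood $\Omega_R^\delta$. Every $B\in\cD_R^\delta$ has numerical range in $\Omega_R^\delta$ and satisfies $\norm{e^{-tB}}\le e^{\delta t}$ for $t\ge0$.

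Throughout, $h$ is bounded and continuous on $\Re z\ge0$ and holomorphic on $\Re z>0$, and $\hmax$ is its supremum norm there. Imaginary eigenvalues of an accretive $A$ are semisimple, so $h(A)$ is defined. Von Neumann's inequality for the half-plane gives
\begin{equation}\label{eq:vN}
\norm{h(A)}\le\hmax .
\end{equation}
The Crouzeix--Palencia theorem~\cite{CP17} states that, for a polynomial $F$ and any square matrix $A$, the norm $\norm{F(A)}$ is at most $1+\sqrt2$ times the maximum of $|F|$ on the numerical range of $A$.

For square matrices $A$ and $B$, possibly of different sizes, define $F[B,A](E)$ by
\begin{equation}\label{eq:block}
F\begin{pmatrix}A&0\\E&B\end{pmatrix}=\begin{pmatrix}F(A)&0\\F[B,A](E)&F(B)\end{pmatrix}.
\end{equation}
If $F$ is holomorphic near both spectra, then
\begin{equation}\label{eq:dd}
F[B,A](E)=\frac1{2\pi i}\oint F(z)(z-B)^{-1}E(z-A)^{-1}\ud z .
\end{equation}
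For $B=A$ this is the Fr\'echet derivative. If $(F(z)-F(w))/(z-w)=\sum_ia_i(z)b_i(w)$ with polynomials $a_i,b_i$, then $F[B,A](E)=\sum_ia_i(B)Eb_i(A)$.

\subsection{Oracles}

We are given unitaries $O_A$ and $O_\psi$ with $(\langle0|\otimes I)O_A(|0\rangle\otimes I)=A/\alpha$ and $O_\psi|0\rangle=\psi$. Inverse and controlled calls count as queries. For fixed $h$, $\nu>0$ and $R\le\alpha$, the promised inputs are
\[
\cP_R=\{(A,\psi):\ A\in\cD_R,\ \norm\psi=1,\ \nu/2\le\norm{h(A)\psi}\le2\nu\}.
\]
We assume that $\cP_R$ is nonempty and write $r=\hmax/\nu$.

A \emph{$(q,m,\epsilon)$-algorithm for $\cP_R$} consists of one circuit for each system dimension and ancilla size, with at most $q$ queries to $O_A$ and $m$ queries to $O_\psi$. For all oracles that encode an input in $\cP_R$, it flags success with probability at least $1/2$. Conditioned on success, its output is within trace norm $\epsilon$ of the pure state proportional to $h(A)\psi$.

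We use the following facts from~\cite{GSLW19}. Block encoding factors add under linear combinations and multiply under products. If $\mathcal M$ has an exact block encoding with factor $\Or(\alpha)$ and $\norm{\mathcal M^{-1}}=\Or(1/\delta)$, where $\delta\le\alpha$, then QSVT block encodes $\delta\mathcal M^{-1}$ with factor $\Or(1)$ and error $\epsilon\le1/2$ using $\Or((\alpha/\delta)\log(1/\epsilon))$ queries. Rectangular matrices are padded with zeros.

\section{Eigenvalue transformation by approximate continuation}\label{sec:upper}

In this section the factor $2$ in the definition of $\cP_R$ can be replaced by any larger constant, with changes only in the constants.

\subsection{Formulation}

\begin{defn}\label{def:cont}
Let $0<\epsilon\le1/2$, $0<\delta\le\alpha$, $K\ge\nu$ and $\kappa\ge1$. An \emph{$\epsilon$-continuation of $h$ on $\cP_R$ with parameters $(\delta,K,\kappa)$} is a function $F$, holomorphic near $\Omega_R^\delta$, such that
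\begin{enumerate}
\item[(a)] $\norm{F(A)\psi-h(A)\psi}\le\epsilon\nu$ for all $(A,\psi)\in\cP_R$;
\item[(b)] $|F|\le K$ on $\Omega_R^\delta$;
\item[(c)] $\norm{F[B,A](E)\psi}\le\kappa\nu\norm E/\alpha$ for all $(A,\psi)\in\cP_R$, all $B\in\cD_R^\delta$ and all $E$.
\end{enumerate}
\end{defn}

For a scalar $B=z$ and the row $E=\psi^\dagger(z-A)$ we have $F[z,A](E)\psi=F(z)-\psi^\dagger F(A)\psi$. Hence
\begin{equation}\label{eq:point}
|F(z)|\le3\nu+\frac{\kappa\nu}{\alpha}\norm{(z-A)^\dagger\psi}\qquad\text{for }z\in\Omega_R^\delta,\ (A,\psi)\in\cP_R .
\end{equation}
In particular, we may always decrease $K$ so that $K\le6\kappa\nu$.

\begin{lem}\label{lem:factor}
Suppose that $h$ has an $\epsilon$-continuation on $\cP_R$ with parameters $(\delta,K,\kappa)$. Then there are a polynomial $F$ satisfying (a) and (b) with $2\epsilon$ and $2K$, a finite row $\ba$ of polynomials, and a column $\bb$ of polynomials, such that
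\begin{equation}\label{eq:factor}
F(w)-F(z)=(w-z)\,\ba(z)\bb(w),
\end{equation}
$\norm{\ba(B)}\le1$ on $\cD_R^\delta$, and $\norm{\bb(A)\psi}\le3\kappa\nu/\alpha$ on $\cP_R$.
\end{lem}

\begin{proof}
By Runge's theorem, the continuation is a uniform limit of polynomials on $\Omega_R^{\delta'}$ for some $\delta'>\delta$. On $\partial\Omega_R^{\delta'}$ the resolvents of all matrices in $\cD_R^\delta$ are bounded by $1/(\delta'-\delta)$. By Cauchy's formula and~\eqref{eq:dd}, some polynomial $F$ satisfies (a), (b) and (c) with $2\epsilon$, $2K$ and $2\kappa$.

Start with any factorization~\eqref{eq:factor}, with entries $a_i,b_i$. For $B\in\cD_R^\delta$ and a unit vector $\phi$, let $\mathsf A$ be the matrix with columns $a_i(B)^\dagger\phi$. For $(A,\psi)\in\cP_R$, let $\mathsf B$ have columns $b_i(A)\psi$. Then $\phi^\dagger F[B,A](E)\psi=\tr(E\mathsf B\mathsf A^\dagger)$, so the trace norm of $\mathsf B\mathsf A^\dagger$ is at most $2\kappa\nu/\alpha$. Put $P=\mathsf A^\dagger\mathsf A$ and $Q=\mathsf B^\dagger\mathsf B$. The variational formula for the fidelity~\cite[Theorem 3.17]{Wat18} gives
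\[
\inf_{X\succ0}\tfrac12\bigl(\tr PX+\tr QX^{-1}\bigr)=\norm{\sqrt Q\sqrt P}_1=\norm{\mathsf B\mathsf A^\dagger}_1\le2\kappa\nu/\alpha .
\]
The possible $P$ form a bounded convex set, and so do the possible $Q$. Indeed, if $(A,\psi)$ and $(A',\psi')$ lie in $\cP_R$, so does $(A\oplus A',\sqrt t\,\psi\oplus\sqrt{1-t}\,\psi')$, and the same construction applies to $(B,\phi)$. The bound extends to the closures of these sets because the fidelity is continuous.

The objective is linear in $(P,Q)$ and convex in $X$. By Sion's minimax theorem, a single $X\succ0$ satisfies
\[
\sup_P\tr PX+\sup_Q\tr QX^{-1}\le6\kappa\nu/\alpha .
\]
Replace $a_k$ by $\sum_i\overline{(X^{1/2})_{ik}}\,a_i$ and $b_k$ by $\sum_i(X^{-1/2})_{ik}b_i$. This preserves~\eqref{eq:factor}, and the two suprema become $\sup\norm{\ba(B)}^2$ and $\sup\norm{\bb(A)\psi}^2$. The product of their square roots is at most $3\kappa\nu/\alpha$. Rescaling $\ba$ and $\bb$ by reciprocal constants completes the proof.
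\end{proof}

\subsection{The accurate block encoding}

The following lemma is the only part of the algorithm whose cost involves $\log(1/\epsilon)$. We apply it once to $F$ and once to $\ba$. The proof is in Appendix~\ref{app:be}.

\begin{lem}\label{lem:be}
Let $0<\delta\le\alpha$, and let $f$ be a matrix-valued function, holomorphic near $\Omega_R^\delta$. Suppose that $\norm{f(z)}\le K$ on $\Omega_R^\delta$ and $\norm{f(A)}\le K$ on $\cD_R$. For $A\in\cD_R$, one can block encode $f(A)$ with factor $\Or(K)$ and error $\epsilon K$ using $\Or((\alpha/\delta)\log(1/\epsilon))$ queries to $O_A$.
\end{lem}

\subsection{Algorithm}

Take $F,\ba,\bb$ from Lemma~\ref{lem:factor}, let $d$ be the length of $\bb$, and let $N$ be the dimension of $A$. Set
\[
m=\lceil K/\nu\rceil,\qquad n=\lceil\kappa/m\rceil .
\]
Let $J=|0\rangle\otimes I$ append the ancilla of $O_A$ to a vector in $\CC^d\otimes\CC^N$, and let $\mathcal X$ be the enlarged space. The algorithm acts on the direct sum with coordinates
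\[
v=(c;\,u_1,\dots,u_n;\,y;\,x,x')\in\CC\oplus(\CC^N)^n\oplus\CC^N\oplus\mathcal X\oplus\mathcal X .
\]
Let $e$ be the unit vector of the coordinate $c$. Define $\Sigma v=n^{-1/2}\sum_ju_j$ and $\Delta v=x'-O_Ax$.

Let $\mathcal S_0\subset\CC^{2+2d}$ be the span of the coefficients of the vector polynomial
\[
s(w)=\Bigl(\frac1{\sqrt n},\ \frac{F(w)}\nu,\ \frac{\alpha\bb(w)}{3\kappa\nu},\ \frac{w\bb(w)}{3\kappa\nu}\Bigr).
\]
Let $\mathcal S$ consist of all $(u,y,x,x')$ with $x\in\operatorname{ran}J$ and $(u,y,J^\dagger x,J^\dagger x')\in\mathcal S_0\otimes\CC^N$. This subspace does not depend on the input. By~\eqref{eq:factor}, every $(s_1,s_2,s_3,s_4)\in\mathcal S_0$ satisfies
$s_2=\sqrt n\,F(z)s_1/\nu+3\kappa\ba(z)(s_4-zs_3/\alpha)$
identically in $z$. Substituting $A$ for $z$ gives
\begin{equation}\label{eq:onS}
y=\frac{\sqrt n}\nu F(A)u+3\kappa\,\ba(A)J^\dagger(x'-O_Ax)\qquad\text{on }\mathcal S .
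\end{equation}

We use three kinds of reflections. Each leaves the coordinates not listed unchanged.
\begin{itemize}
\item $S_j$ reflects $(u_j,y,x,x')$ about $\mathcal S$. It makes no queries.
\item $S_A$ maps $(x,x')$ to $(O_A^\dagger x',O_Ax)$. It makes two queries to $O_A$.
\item $S_\psi$ reflects $(c;u_1,\dots,u_n)$ about the line through $(1;\psi/\sqrt n,\dots,\psi/\sqrt n)$. It makes two queries to $O_\psi$, since one controlled query prepares the normalized vector.
\end{itemize}
Define
\[
U=S_\psi(S_AS_n)\cdots(S_AS_1).
\]
For a vector $v$, put $v^0=v$, $v^j=S_AS_jv^{j-1}$ and $w^j=\frac12(I+S_j)v^{j-1}$. Let $Yv$ be the average of the $y$ coordinates of $w^1,\dots,w^n$.

\begin{lem}\label{lem:identity}
With $\Xi=\frac1{2\nu}F(A)\Sigma+\frac{3\kappa}{2n}\ba(A)J^\dagger\Delta$, we have
\[
Y-\Xi(I-U)=\frac{F(A)\psi}{\nu}\,e^\dagger\,\frac{I+U}2 .
\]
\end{lem}

\begin{proof}
The coordinates $(u_j,y,x,x')$ of $w^j$ lie in $\mathcal S$. Averaging~\eqref{eq:onS} over $j$ gives
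\[
Yv=\frac{F(A)}\nu\,\frac1{\sqrt n}\sum_ju_j(w^j)+\frac{3\kappa}n\ba(A)J^\dagger\sum_j\Delta w^j .
\]
Since $\Delta S_A=-\Delta$, we have $2\Delta w^j=\Delta v^{j-1}-\Delta v^j$. Since $\Delta S_\psi=\Delta$, the second sum telescopes to $\frac12\Delta(v-Uv)$. Among the first $2n$ reflections only $S_j$ changes $u_j$, so
\[
\frac1{\sqrt n}\sum_ju_j(w^j)=\tfrac12\Sigma(v+v^n)=\tfrac12\Sigma(v-Uv)+\tfrac12\Sigma(I+S_\psi)v^n .
\]
The $(c;u_1,\dots,u_n)$ part of $\frac12(I+S_\psi)v^n$ lies on the line that defines $S_\psi$, and its $c$ coordinate is $\frac12e^\dagger(v+Uv)$. The last term is therefore this number times $\psi$.
\end{proof}

Let $\Phi(U)=\sum_{|k|<m}m^{-2}(m-|k|)U^k$ be the normalized Fej\'er kernel. The algorithm prepares
\begin{equation}\label{eq:output}
Y\,\Phi(U)e-\Xi\,\bigl[(I-U)\Phi(U)\bigr]e
\end{equation}
by sums and products of block encodings. The bracket is implemented as a single linear combination of powers of $U$.

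\subsection{Complexity analysis}

\begin{thm}\label{thm:upper}
If $h$ has an $\epsilon$-continuation on $\cP_R$ with parameters $(\delta,K,\kappa)$, then there is an algorithm for $\cP_R$ with error $\Or(\epsilon)$ that makes
\[
\Or\Bigl(\kappa+\frac\alpha\delta\log\frac1\epsilon\Bigr)\ \text{ queries to }O_A
\quad\text{and}\quad
\Or\Bigl(\frac K\nu\Bigr)\ \text{ queries to }O_\psi .
\]
All constants are absolute.
\end{thm}

\begin{proof}
We may assume that $\epsilon$ is below a small constant and, by~\eqref{eq:point}, that $m=\Or(\kappa)$. By Lemma~\ref{lem:identity}, the vector~\eqref{eq:output} equals $\lambda F(A)\psi/\nu$, where $\lambda=\frac12e^\dagger(I+U)\Phi(U)e$.

Put $x_*=\alpha J\bb(A)\psi/(3\kappa\nu)$ and
\[
v_*=\bigl(1;\ \psi/\sqrt n,\dots,\psi/\sqrt n;\ F(A)\psi/\nu;\ x_*,O_Ax_*\bigr).
\]
Since $s(A)\psi\in\mathcal S_0\otimes\CC^N$, every $S_j$ fixes $v_*$. So do $S_A$ and $S_\psi$, and hence $Uv_*=v_*$. Also $e^\dagger v_*=1$ and $\norm{v_*}^2\le1+1+9+2=13$. On the unit circle, $\frac12(1+\zeta)\Phi(\zeta)$ has nonnegative real part and equals $1$ at $\zeta=1$. The spectral theorem gives $\Re\lambda\ge1/13$.

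The operator $Y$ has an exact block encoding with factor $1$ and $\Or(n)$ matrix queries: control the sequence of reflections on a uniform superposition over $j$. The absolute values of the coefficients of $\Phi(U)$ and $(I-U)\Phi(U)$ sum to $1$ and $2/m$. These two operators thus have exact block encodings with factors $1$ and $2/m$, using $\Or(m)$ calls to $U^{\pm1}$. So far we have made $\Or(m)$ queries to $O_\psi$ and $\Or(mn)=\Or(\kappa)$ queries to $O_A$.

By the Crouzeix--Palencia theorem, $\norm{F(A)}=\Or(K)$. Lemma~\ref{lem:be}, applied to $F$ and $\ba$, gives a block encoding of $\Xi$ with factor $\Or(K/\nu+\kappa/n)=\Or(m)$ and error $\Or(m\epsilon)$. It makes $\Or((\alpha/\delta)\log(1/\epsilon))$ matrix queries. In~\eqref{eq:output} both this factor and this error are multiplied by $2/m$.

The circuit therefore prepares~\eqref{eq:output} with factor $\Or(1)$ and error $\Or(\epsilon)$. This vector has norm $\Omega(1)$, and by (a) its direction is within $\Or(\epsilon)$ of the target. A constant number of repetitions raises the success probability to $1/2$.
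\end{proof}

\begin{cor}\label{cor:strip}
Let $0<\delta\le\alpha$ and $K\ge\nu$. Suppose that $F$ satisfies (a), is continuous and bounded by $K$ on $\Re z\ge-2\delta$, and is holomorphic inside. Then (c) holds with $\kappa=\alpha K/(\delta\nu)$. Hence error $\Or(\epsilon)$ is achieved with $\Or(K/\nu)$ queries to $O_\psi$ and $\Or\bigl(\frac\alpha\delta(\frac K\nu+\log\frac1\epsilon)\bigr)$ queries to $O_A$.
\end{cor}

\begin{proof}
If $\norm E=\delta$, the block matrix in~\eqref{eq:block} has real part at least $-2\delta$. By~\eqref{eq:vN}, $\norm{F[B,A](E)}\le K$.
\end{proof}

\begin{cor}\label{cor:laplace}
Let $h$ have the form~\eqref{eq:laplace}, and suppose that $\int_T^\infty|g|\le\epsilon\nu$ and $\alpha T\ge1$. There is an algorithm for $\cP_\alpha$ with error $\Or(\epsilon)$ that makes $\Or(r)$ queries to $O_\psi$ and
\[
\Or\Bigl(\frac{\alpha}{\nu}\min\Bigl\{T\hmax,\int_0^Tt|g(t)|\ud t\Bigr\}+\alpha T\log\frac1\epsilon\Bigr)
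\]
queries to $O_A$.
\end{cor}

\begin{proof}
Take $F(z)=\int_0^Tg(t)e^{-zt}\ud t$ and $\delta=1/T$. Condition (a) holds, and $|F|\le\hmax+\epsilon\nu\le2\hmax$ on $\Re z\ge0$. The function $e^{Tz}F(z)$ is bounded on $\Re z\le0$, so the Phragm\'en--Lindel\"of principle gives $|F|\le2e^2\hmax$ on $\Re z\ge-2\delta$. Corollary~\ref{cor:strip} now gives the first term of the minimum. For the second, use
\begin{equation}\label{eq:duhamel}
F[B,A](E)=-\int_0^Tg(t)\int_0^te^{-sB}Ee^{-(t-s)A}\ud s\ud t
\end{equation}
and $\norm{e^{-sB}}\le e$ for $0\le s\le T$.
\end{proof}

\section{Every algorithm yields a continuation}\label{sec:lower}

\begin{thm}\label{thm:lower}
For each $\theta\in(0,1)$ there are $C,\epsilon_0>0$ with the following property. Suppose that some $(A_0,\psi_0)\in\cP_{\theta\alpha}$ has $\norm{h(A_0)\psi_0}=\nu$. If there is a $(q,m,\epsilon)$-algorithm for $\cP_\alpha$ with $q,m\ge1$ and $0<\epsilon\le\epsilon_0$, then $h$ has a $C\epsilon$-continuation on $\cP_{\theta\alpha}$ whose parameters satisfy
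\[
K\le Cm\nu,\qquad\kappa+\frac\alpha\delta\log\frac1\epsilon\le C\Bigl(q+\log\frac r\epsilon\Bigr).
\]
\end{thm}

For the proof we rescale to $\alpha=1$ and put $\tau=(1-\theta)/6$. The symbol $\lesssim$ hides constants that depend only on $\tau$. Note that $r\ge1$ by~\eqref{eq:vN}.

Let $\varrho$ be the unnormalized output of the algorithm on success. It is defined for arbitrary unitary oracles. By the hybrid argument~\cite{BBBV97}, changing $O_A$ and $O_\psi$ by $\eta_A$ and $\eta_\psi$ in norm changes $\varrho$ by at most $2(q\eta_A+m\eta_\psi)$ in trace norm. We build oracles from the unitary dilation
\[
\mathcal U(X)=\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\ \sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix}.
\]
The power series of the square root shows that $\norm{\mathcal U(X)-\mathcal U(X')}\lesssim\norm{X-X'}$ when $\norm X,\norm{X'}\le1-2\tau$.

\subsection{Growth under translation}

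\begin{lem}\label{lem:growth}
If $(A,\psi)\in\cP_\theta$ and $z\in\Omega_{4\tau}$, then $\norm{h(A+z)\psi}\lesssim\nu(1+q|z|)$.
\end{lem}

\begin{proof}
Put $w=h(A+z)\psi-h(A)\psi$. We may assume $\norm w\ge2\nu$. Let $b_t=(\sin t,\cos t)^{\mathsf T}$ and consider
\[
\mathbf A_t=A_0\oplus(I_2\otimes A+z\,b_tb_t^\dagger\otimes I)\in\cD_{1-2\tau},\qquad
\Psi=\tfrac14(\sqrt{15}\,\psi_0,\ \psi,\ 0).
\]
Then $h(\mathbf A_t)\Psi=h(\mathbf A_0)\Psi+\bigl(0,\frac14\sin t\;b_t\otimes w\bigr)$. Choose $t\in(0,\pi/6]$ with $\sin t=\nu/\norm w$. The outputs for $\mathbf A_0$ and $\mathbf A_t$ have norms in $[0.7\nu,1.4\nu]$, so both inputs are promised. The last block of the output is zero for $\mathbf A_0$ and has norm at least $\nu/5$ for $\mathbf A_t$. For small $\epsilon_0$, the two values of $\varrho$ therefore differ by a constant. Since $\norm{\mathbf A_t-\mathbf A_0}=|z|\sin t$, the hybrid argument gives $1\lesssim q|z|\nu/\norm w$.
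\end{proof}

\subsection{Removing the success probability}

\begin{lem}\label{lem:linear}
Let $A,B\in\cD_{1-2\tau}$ and $\norm E\le\tau/2$, and suppose that $\left(\begin{smallmatrix}A&0\\E&B\end{smallmatrix}\right)$ is accretive. Let $\norm\psi,\norm\chi\le1$ and $\norm\phi=1$, and let $\mu$ be a probability measure on $\Omega_\tau$. Put
\[
v(z)=h(B+z)\chi+h[B+z,A](E)\psi,\qquad\nu_1=\nu+\norm{h(A)\psi}.
\]
There is a polynomial $P$ in $z,\bar z$ of degree at most $2q$ with
\begin{equation}\label{eq:lin1}
\max_{|z|\le\tau}|P|\lesssim m\nu\norm\chi+q\nu_1\norm E,\qquad
\norm{P-\phi^\dagger v}_{L^2(\mu)}\lesssim\epsilon\bigl(\nu_1+\norm v_{L^2(\mu)}\bigr).
\end{equation}
If moreover $\norm\chi\le1/m$ and $\norm E\le1/q$, then
\begin{equation}\label{eq:lin2}
\max_{\Omega_\tau}\norm{v}\lesssim\nu_1,\qquad
\max_{|z|\le\tau}|P|\lesssim\nu_1,\qquad
\norm{P-\phi^\dagger v}_{L^2(\mu)}\lesssim\epsilon\nu_1 .
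\end{equation}
\end{lem}

\begin{proof}
\emph{A random input.} Put $\Theta=\nu_1+\norm v_{L^2(\mu)}$, $t_1=\nu/(4\nu_1)$, $t_2=\nu_1/\Theta$ and $t=t_1t_2$. For $i=1,\dots,n$, draw $z_i\sim\mu$ and uniform signs $\xi_i,\xi_i'$, all independently. Define $\mathbf A=\mathbf A^{(1)}+\mathbf A^{(2)}+\mathbf A^{(3)}$ as follows:
\begin{itemize}
\item $\mathbf A^{(1)}=A_0\oplus A\oplus B\oplus\dots\oplus B$, with $n$ copies of $B$;
\item $\mathbf A^{(2)}$ maps the $A$ block to the $i$th $B$ block by $\xi_it_2E/\sqrt n$;
\item $\mathbf A^{(3)}=0\oplus0\oplus z_1I\oplus\dots\oplus z_nI$.
\end{itemize}
A unitary change of the index $i$ turns $\mathbf A^{(1)}+\mathbf A^{(2)}$ into the direct sum of $A_0$, $\left(\begin{smallmatrix}A&0\\t_2E&B\end{smallmatrix}\right)$ and copies of $B$. Since $0<t_2\le1$ and $\Re z_i\ge0$, we get $\mathbf A\in\cD_1$. The input vector is
\[
\Psi=\bigl(t_0\psi_0,\ t_1\psi,\ (\xi_it\chi/\sqrt n)_i\bigr),
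\]
where the deterministic number $t_0\ge\sqrt{7/8}$ makes $\norm\Psi=1$. With $\phi_0=h(A_0)\psi_0/\nu$,
\[
h(\mathbf A)\Psi=\bigl(t_0\nu\phi_0,\ t_1h(A)\psi,\ (\xi_it\,v(z_i)/\sqrt n)_i\bigr).
\]
Its squared norm $Z$ is always at least $7\nu^2/8$. By the law of large numbers, $Z$ converges in probability to a number that is at most $9\nu^2/8$. So $(\mathbf A,\Psi)\in\cP_1$ with probability $1-o(1)$ as $n\to\infty$.

\emph{The oracles.} The matrix oracle is the standard linear combination of the three unitaries
\[
\mathcal U\bigl(\mathbf A^{(1)}/(1-2\tau)\bigr),\qquad\mathcal U(\mathbf A^{(2)}/\tau),\qquad\mathcal U(\mathbf A^{(3)}/\tau)
\]
with weights $1-2\tau,\tau,\tau$. In the third unitary we multiply both square roots that belong to block $i$ by $\xi_i'$, which preserves unitarity. The state oracle prepares $(\psi_0,0,0)$ in a fixed way and then reflects about the line through $\Psi+(\psi_0,0,0)$. Both oracles are defined for all $|z_i|\le\tau$, including $\Re z_i<0$.

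\emph{A bounded polynomial.} Regard $\phi_0$ as a vector in the first block, and let $\phi_i$ be $\phi$ placed in the $i$th $B$ block. Write $\EE_{i,z}$ for the expectation with $z_i$ set to $z$. Define
\[
f(z)=\frac1{\sqrt n}\sum_{i=1}^n\EE_{i,z}\bigl[\xi_i\,\phi_i^\dagger\varrho\,\phi_0\bigr],\qquad|z|\le\tau .
\]
The entries of the matrix oracle are affine in $z_i$, $\bar z_i$ and $\xi_i'\sqrt{\tau^2-|z_i|^2}$. So $\varrho$ has degree at most $2q$ in these quantities. Averaging over $\xi_i'$ removes the odd powers of the square root. Hence $f$ is a polynomial in $z,\bar z$ of degree at most $2q$.

Flipping $\xi_i$ changes the matrix oracle by $\lesssim t_2\norm E/\sqrt n$ and the state oracle by $\lesssim t\norm\chi/\sqrt n$. Averaging over $\xi_i$ first and using the hybrid argument, we obtain
\begin{equation}\label{eq:fbound}
|f(z)|\lesssim mt\norm\chi+qt_2\norm E\qquad\text{for all }|z|\le\tau .
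\end{equation}

\emph{Approximation.} Put $\lambda=t_0\nu^2\tr\varrho/Z\in[0,2]$. For large $n$ we have $\EE\lambda\ge1/3$. Let $\varrho_*$ be the projector onto $h(\mathbf A)\Psi$, and put $e_i=\xi_i\phi_i^\dagger(\varrho-(\tr\varrho)\varrho_*)\phi_0$. Then
\[
\xi_i\,\phi_i^\dagger\varrho\,\phi_0=\frac{t\lambda}{\nu\sqrt n}\,\phi^\dagger v(z_i)+e_i .
\]
The $\phi_i$ are orthonormal. Thus $\sum_i|e_i|^2$ is at most $\epsilon^2$ on promised inputs and at most $4$ always. On $\Omega_\tau$ we have
\[
f(z)=\frac t\nu\,\widetilde\lambda(z)\,\phi^\dagger v(z)+\widetilde e(z),\qquad
\widetilde\lambda(z)=\frac1n\sum_i\EE_{i,z}\lambda,\qquad
\widetilde e(z)=\frac1{\sqrt n}\sum_i\EE_{i,z}e_i .
\]
The Cauchy--Schwarz and Jensen inequalities give $\norm{\widetilde e}_{L^2(\mu)}^2\le\sum_i\EE|e_i|^2\le\epsilon^2+o(1)$. By independence, the variables $\EE[\lambda\mid z_i]-\EE\lambda$ are the projections of $\lambda-\EE\lambda$ onto mutually orthogonal subspaces. Hence
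\[
\norm{\widetilde\lambda-\EE\lambda}_{L^2(\mu)}^2\le\frac1n\sum_i\operatorname{Var}\EE[\lambda\mid z_i]\le\frac{\operatorname{Var}\lambda}n\le\frac4n .
\]
The function $v$ is bounded independently of $n$. So for large $n$ the polynomial $P=\nu f/(t\,\EE\lambda)$ satisfies $\norm{P-\phi^\dagger v}_{L^2(\mu)}\le4\epsilon\nu/t=16\epsilon\Theta$. Together with~\eqref{eq:fbound}, this proves~\eqref{eq:lin1}.

Under the additional hypotheses, apply~\eqref{eq:lin1} with $\mu$ the point mass at $z$ and $\phi$ parallel to $v(z)$. This gives $\norm{v(z)}\le\Or(\nu_1)+16\epsilon\norm{v(z)}$, which is the first bound of~\eqref{eq:lin2} when $\epsilon\le1/32$. The other two follow from it and~\eqref{eq:lin1}.
\end{proof}

\subsection{Construction of the continuation}

Set
\[
D=\frac{16}{\tau^2}\Bigl(q+\log\frac r\epsilon\Bigr),\qquad\text{so that}\qquad q\hmax e^{-D\tau^2/2}\le\epsilon\nu .
\]
We smooth $h$ with the following kernel, which is constructed in Appendix~\ref{app:kernel}.

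\begin{lem}\label{lem:kernel}
There is an entire function $V$ such that
\begin{equation}\label{eq:V}
|V(y-ix)|\lesssim e^{3Dx}\,D(1+D|y|)^{-4}e^{-Dy^2}\qquad(y\in\RR,\ 0\le x\le1),
\end{equation}
and such that every polynomial $p$ of degree at most $2q$ satisfies
\[
\Bigl|\int_{-\tau}^\tau p(y)V(y)\ud y-p(0)\Bigr|\lesssim e^{-D\tau^2/2}\max_{[-\tau,\tau]}|p| .
\]
\end{lem}

We also use three classical facts. For $p$ of degree at most $2q$, Nikolskii's inequality gives $\max_{[-\tau,\tau]}|p|\lesssim q\norm p_{L^2[-\tau,\tau]}$. The Bernstein--Walsh inequality~\cite{Ran95} gives
\begin{equation}\label{eq:BW}
|p(\zeta)|\le e^{2q|\zeta|/\tau}\max_{[-\tau,\tau]}|p|\qquad(\zeta\in\CC).
\end{equation}
Finally, by the two-constants theorem in a slit disk~\cite{Ran95}, there is an absolute $\omega\in(0,1)$ with the following property. A holomorphic function bounded by $M$ on $|s|\le s_0$ and by $\epsilon M$ on $[0,s_0]$ is bounded by $\epsilon^\omega M$ on $|s|\le s_0/2$.

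\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\sigma=\frac1D,\qquad s_0=\frac{\omega\log(1/\epsilon)}{4D},\qquad\delta=\frac{s_0}4 .
\]
All three are at most $\tau/2$. For $\Re z\ge0$, define $F(z)=\int_\RR h(z+iy)V(y)\ud y$. Shifting the contour gives
\begin{equation}\label{eq:F}
F(z)=\int_\RR h(z+x+iy)V(y-ix)\ud y\qquad(0\le x\le1).
\end{equation}
This extends $F$ holomorphically to $\Re z>-1$, and~\eqref{eq:F} holds whenever $\Re z>-x$.

\emph{Step 1: condition (a).} Let $(A,\psi)\in\cP_\theta$, let $\phi$ be a unit vector, and put $u(y)=\phi^\dagger h(A+iy)\psi$. On the segment $\{iy:|y|\le\tau\}$, take the sum of a unit point mass at $0$ and the measure $(|V(y)|+r^{-2})\ud y$. Its total mass is between $1$ and a constant. Let $\mu$ be its normalization. By Lemma~\ref{lem:growth}, \eqref{eq:V} and~\eqref{eq:vN},
\[
\int\norm{h(A+z)\psi}^2\ud\mu(z)\lesssim\nu^2 .
\]
Apply~\eqref{eq:lin1} with $(A,\psi)$ in the role of $(B,\chi)$, and with the coupling and the other vector equal to zero. We obtain a polynomial $p(y)$ of degree at most $2q$ with $\norm{p-u}_{L^2(\mu)}\lesssim\epsilon\nu$. The three parts of $\mu$ give
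\[
|p(0)-u(0)|\lesssim\epsilon\nu,\qquad\int_{-\tau}^\tau|p-u|\,|V|\ud y\lesssim\epsilon\nu,\qquad\norm p_{L^2[-\tau,\tau]}\lesssim\hmax .
\]
By Nikolskii's inequality and Lemma~\ref{lem:kernel},
\[
|\phi^\dagger(F(A)-h(A))\psi|=\Bigl|\int_\RR uV\ud y-u(0)\Bigr|\lesssim\epsilon\nu+q\hmax e^{-D\tau^2/2}\lesssim\epsilon\nu .
\]

\emph{Step 2: a rough bound on a disk and a precise one on a radius.} Let $(A,\psi)\in\cP_\theta$, $B\in\cD_{\theta+2\delta}$, $\norm\chi\le1/m$, $\norm E\le\sigma$ and $\norm\phi=1$. For $|s|\le s_0$ define
\begin{align*}
f(s)&=\phi^\dagger\bigl(F(B+s)\chi+F[B+s,A](E)\psi\bigr),\\
f_\zeta(s)&=\phi^\dagger\bigl(h(B+\zeta+s)\chi+h[B+\zeta+s,A+\zeta](E)\psi\bigr).
\end{align*}
The function $f$ is holomorphic. We use $f_\zeta$ only for $\zeta=x+iy$ with $\sigma\le x\le\sigma+s_0$ and $x+\Re s\ge\sigma$. Then $A+\zeta$ and $B+\zeta+s$ have real part at least $\sigma$, so the block matrix with coupling $E$ is accretive. By~\eqref{eq:F},
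\begin{equation}\label{eq:favg}
f(s)=\int_\RR f_{x+iy}(s)V(y-ix)\ud y .
\end{equation}
By~\eqref{eq:vN}, $|f_\zeta(s)|\le2\hmax$. Hence the range $|y|>\tau$ contributes $\lesssim e^{3Dx}\epsilon\nu$ to~\eqref{eq:favg}. For $|y|\le\tau$, the matrices $A+\zeta$ and $B+\zeta+s$ lie in $\cD_{1-2\tau}$. So~\eqref{eq:lin2} applies to them, and Lemma~\ref{lem:growth} gives
\[
\nu_1=\nu+\norm{h(A+\zeta)\psi}\lesssim\nu(1+Dx)(1+D|y|).
\]

First take $x=\sigma+s_0$. The first bound of~\eqref{eq:lin2} gives $|f_\zeta(s)|\lesssim\nu_1$. With~\eqref{eq:V} and~\eqref{eq:favg}, this yields
\begin{equation}\label{eq:rough}
|f(s)|\lesssim\nu e^{4Ds_0}\qquad(|s|\le s_0).
\end{equation}

Next take $x=\sigma$, and let $\mu$ be the uniform probability measure on $[0,s_0]$. For continuous $k$ on $[0,s_0]$, put
\[
\mathcal N(k)=\inf_{\deg p\le2q}\Bigl(\max_{[-\tau,\tau]}|p|+\epsilon^{-1}\norm{k-p}_{L^2(\mu)}\Bigr).
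\]
This is a seminorm, and $\mathcal N(k)\le\epsilon^{-1}\max|k|$. Applying~\eqref{eq:lin2} to $A+\zeta$ and $B+\zeta$, and restricting $P$ to the real axis, gives $\mathcal N(f_{\sigma+iy})\lesssim\nu(1+D|y|)$ for $|y|\le\tau$. The triangle inequality in~\eqref{eq:favg} now gives $\mathcal N(f)\lesssim\nu$. So some $p$ of degree at most $2q$ satisfies
\begin{equation}\label{eq:precise}
\max_{[-\tau,\tau]}|p|\lesssim\nu,\qquad\norm{f-p}_{L^2(\mu)}\lesssim\epsilon\nu .
\end{equation}

\emph{Step 3: conditions (b) and (c).} Let $k(s)=s_0^{-1}\int_0^s(f-p)$. By~\eqref{eq:rough} and~\eqref{eq:BW}, $|k|\lesssim\nu e^{4Ds_0}$ on $|s|\le s_0$. By~\eqref{eq:precise}, $|k|\lesssim\epsilon\nu$ on $[0,s_0]$. The two-constants theorem gives
\[
|k(s)|\lesssim\nu e^{4Ds_0}\epsilon^\omega=\nu\qquad(|s|\le s_0/2).
\]
By Cauchy's estimate, $|f-p|=s_0|k'|\lesssim\nu$ on $|s|\le\delta$. Since $|p(-\delta)|\lesssim\nu$, we conclude that $|f(-\delta)|\lesssim\nu$.

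Any $B'\in\cD_\theta^\delta$ equals $B-\delta$ with $B\in\cD_{\theta+2\delta}$. We have thus shown that
\[
\norm{F(B')\chi+F[B',A](E)\psi}\lesssim\nu\qquad\text{whenever }\norm\chi\le1/m,\ \norm E\le1/D .
\]
Taking $E=0$ and $B'$ scalar gives (b) with $K\lesssim m\nu$. Taking $\chi=0$ gives (c) with $\kappa\lesssim D$. Finally, $\delta^{-1}\log(1/\epsilon)=16D/\omega$.
\end{proof}

\subsection{Explicit lower bounds}

\begin{cor}\label{cor:lower}
Assume the hypotheses of Theorem~\ref{thm:lower} with $\theta=1/2$ and $\epsilon$ below a sufficiently small absolute constant. Put $q_*=q+\log(r/\epsilon)$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $(A,\psi)\in\cP_{\alpha/2}$, $z\in\Omega_{\alpha/2}$ and $|h(z)|\ge8\nu$, then
\[
m\ge c\,\frac{|h(z)|}\nu,\qquad q_*\ge c\,\frac{|h(z)|}\nu\cdot\frac{\alpha}{\norm{(z-A)^\dagger\psi}} .
\]
\item[(ii)] For distinct $z_1,z_2\in\Omega_{\alpha/2}$,
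\[
q_*\ge c\,\alpha\,\frac{|h(z_1)-h(z_2)|-C\epsilon\hmax}{m\nu\,|z_1-z_2|}\,\log\frac1\epsilon .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $F$ be the continuation from Theorem~\ref{thm:lower}. Apply (a) to $A_0\oplus z$ and $\sqrt{1-t^2}\,\psi_0\oplus t$, where $t=\nu/(2\nu+2|h(z)|)$. This gives $|F(z)-h(z)|=\Or(\epsilon)(\nu+|h(z)|)$ on $\Omega_{\alpha/2}$. Part (i) follows from (b) and~\eqref{eq:point}. Part (ii) follows from Cauchy's estimate $|F'|\le K/\delta$ on the convex set $\Omega_{\alpha/2}$.
\end{proof}

\section{Applications}\label{sec:app}

We now return to the problems of~\cite{ACLY24}. Table~\ref{tab} compares the bounds, and the proofs are in Appendix~\ref{app:app}. We call a bound \emph{tight} if, for $r\ge1$ and sufficiently small $\epsilon$, every algorithm for $\cP_\alpha$ needs $\Omega(r)$ queries to $O_\psi$, and every algorithm with $\Or(r)$ such queries needs the stated number of queries to $O_A$ up to a constant. Below, $C$ is a sufficiently large constant.

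\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}\hline\hline
\textbf{Transformation}&\textbf{Lap-LCHS~\cite{ACLY24}}&\textbf{This work}\\\hline
$\int_0^Te^{-tA}\ud t$&$\widetilde\Or(\alpha T\,r\,\Lambda^{1/\beta})$&$\Or(\alpha T(r+\Lambda))$\\
$(\eta+A)^{-p}$&$\widetilde\Or(\frac\alpha\eta\,r\,\Lambda^{1+1/\beta})$&$\Or(\frac\alpha\eta(r^{\max\{0,1-1/p\}}+\Lambda))$\\
$\gamma A^{-1}e^{-TA^{-1}}$, $e^{-T\sqrt A}$ \ ($\Re A\succeq\gamma$)&$\widetilde\Or(\frac\alpha\gamma\,\nu^{-1}\Lambda^{1+1/\beta})$&$\Or(\frac\alpha\gamma(\nu^{-1}+\Lambda))$\\
$e^{-TA^{-1}}$ \ ($\Re A\succeq\gamma$, $T\ge\gamma$)&$\widetilde\Or(\frac\alpha\gamma\sqrt{T/\gamma}\,\nu^{-1}\Lambda^{1+1/\beta})$&$\Or(\frac\alpha\gamma(\nu^{-1}+\Lambda))$\\
$e^{-T\sqrt A}$&$\widetilde\Or(\alpha T^2r^3\epsilon^{-2})$&$\Or(\alpha T^2(r+\epsilon^{-2}))$\\\hline\hline
\end{tabular}
\caption{Queries to $O_A$ under the hypotheses of the corollaries in this section. Here $\Lambda=\log(1/\epsilon)$, $r=\hmax/\nu$, and $\beta\in(0,1)$ is fixed.}
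\label{tab}
\end{table}

\subsection{Linear differential equations}

\begin{cor}\label{cor:ode}
Let $h(z)=e^{-Tz}$ or $h(z)=(1-e^{-Tz})/z$, with $\alpha T\ge1$. Error $\epsilon$ is achieved with $\Or(r)$ queries to $O_\psi$ and $\Or(\alpha T(r+\log(1/\epsilon)))$ queries to $O_A$. This is tight for the first function if $\alpha T\ge C\log(2r)$, and for the second if $\alpha T\ge C$.
\end{cor}

Additive bounds for differential equations appear in~\cite{Proj26,CGTM26}; here they follow from a statement about all $h$. The budget on $O_\psi$ matters. Take $h(z)=e^{-Tz}$, constant $r$, and $\alpha T\ge\log\Lambda$, where $\Lambda=\log(1/\epsilon)$ is large. Corollary~\ref{cor:strip} with $\delta=(\log\Lambda)/(2T)$ uses $\Or(\Lambda)$ queries to $O_\psi$ and only $\Or(\alpha T\Lambda/\log\Lambda)$ queries to $O_A$.

\subsection{Powers of the matrix inverse}

\begin{cor}\label{cor:power}
Fix $p>0$, and let $h(z)=(\eta+z)^{-p}$ with $0<\eta\le\alpha$. Error $\epsilon$ is achieved with $\Or(r)$ queries to $O_\psi$ and
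\[
\Or\Bigl(\frac\alpha\eta\Bigl(r^{\max\{0,1-1/p\}}+\log\frac1\epsilon\Bigr)\Bigr)
\]
queries to $O_A$. This is tight if $\alpha/\eta\ge Cr^{1/p}$. The constants depend on $p$.
\end{cor}

For $p=1$ this agrees with the linear system bound of~\cite{GJL26}. For every $p\le1$, the matrix query count does not depend on the output norm, even when $A$ is not normal.

\subsection{Mass matrices and second-order equations}

\begin{cor}\label{cor:mass}
Suppose that $\Re A\succeq\gamma>0$. Let $G$ be one of $e^{-TA^{-1}}$, $\gamma A^{-1}e^{-TA^{-1}}$, $e^{-TA^{1/2}}$ and $e^{-TA^{-1/2}}$, and let $\nu$ be a factor-two estimate of $\norm{G\psi}$. The state proportional to $G\psi$ can be prepared with error $\epsilon$ using $\Or(1/\nu)$ queries to $O_\psi$ and $\Or(\frac\alpha\gamma(\frac1\nu+\log\frac1\epsilon))$ queries to $O_A$, uniformly in $T\ge0$.
\end{cor}

For $e^{-TA^{-1}}$, this removes the factor $1+\sqrt{T/\gamma}$ from both bounds of~\cite{ACLY24}. When $\Re A$ has no gap, the branch point of $e^{-T\sqrt z}$ forces a polynomial dependence on the precision.

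\begin{cor}\label{cor:sqrt}
Let $h(z)=e^{-T\sqrt z}$ with $\alpha T^2\ge1$. Error $\epsilon$ is achieved with $\Or(r)$ queries to $O_\psi$ and $\Or(\alpha T^2(r+\epsilon^{-2}))$ queries to $O_A$. If $0\le\log r\le T\sqrt{\alpha/2}$ and $\epsilon$ is sufficiently small, every algorithm with $\Or(r)$ queries to $O_\psi$ makes $\Omega(\alpha T^2\epsilon^{-2})$ queries to $O_A$.
\end{cor}

We do not claim that the term $\alpha T^2r$ is optimal.

\appendix

\section{Construction of the accurate block encoding}\label{app:be}

We use a triangular system as in~\cite{WZD26}. We bound its inverse by the positivity of the double-layer kernel, which is standard in the theory of numerical ranges~\cite{CP17}.

\begin{proof}[Proof of Lemma~\ref{lem:be}]
Let $\Gamma=\partial\Omega_R^\delta$. This is a convex $C^1$ curve of length $|\Gamma|\le4\pi\alpha$. Let $\mathbf n(z)$ be its outer unit normal, and put $G(z)=(z-A)^{-1}$. The numerical range of $A$ lies in $\Omega_R$, so $\Re(\bar{\mathbf n}(z-A))\succeq\delta$ on $\Gamma$. Hence $\norm G\le1/\delta$. Multiplying the same inequality by $G$ on one side and $G^\dagger$ on the other shows that both $\delta G^\dagger G$ and $\delta GG^\dagger$ are at most $\Re(\mathbf nG)$. Cauchy's formula gives $\frac1{2\pi}\oint\mathbf nG\,|\mathrm dz|=I$, so
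\begin{equation}\label{eq:square}
\frac1{2\pi}\oint_\Gamma G^\dagger G\,|\mathrm dz|\preceq\frac1\delta,\qquad
\frac1{2\pi}\oint_\Gamma GG^\dagger\,|\mathrm dz|\preceq\frac1\delta .
\end{equation}

Take $\ell$ nodes $z_j$ equally spaced along $\Gamma$, with weight $w=|\Gamma|/(2\pi\ell)$. Let $M=\bigoplus_jI\otimes(z_j-A)$. Let $\mathsf C$ be the block row with entries $\sqrt w\,I$, and let $\mathsf B$ be the block column with entries $\sqrt w\,\mathbf n(z_j)f(z_j)\otimes I/K$. Then $\mathsf CM^{-1}\mathsf B$ is a Riemann sum for the Cauchy integral of $f(A)/K$.

By the resolvent identity, $G$ is $\delta^{-2}$-Lipschitz on $\Gamma$. So this Riemann sum and those for~\eqref{eq:square} converge uniformly over $\cD_R$. For a large $\ell$ that does not depend on $A$,
\[
\norm{\mathsf CM^{-1}\mathsf B-f(A)/K}\le\epsilon/2,\qquad\norm{\mathsf CM^{-1}}^2\le2/\delta,\qquad\norm{M^{-1}\mathsf B}^2\le2/\delta .
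\]
Now consider
\[
\mathcal M=\begin{pmatrix}\delta I&\sqrt\delta\,\mathsf C&0\\0&M&\sqrt\delta\,\mathsf B\\0&0&\delta I\end{pmatrix},\qquad
\delta\mathcal M^{-1}=\begin{pmatrix}I&-\sqrt\delta\,\mathsf CM^{-1}&\mathsf CM^{-1}\mathsf B\\0&\delta M^{-1}&-\sqrt\delta\,M^{-1}\mathsf B\\0&0&I\end{pmatrix}.
\]
Every block of $\delta\mathcal M^{-1}$ has norm at most $2$. We have $\norm{\mathsf B}^2,\norm{\mathsf C}^2\le2\alpha$ and $|z_j|\le2\alpha$. So $\mathcal M$ is a known matrix of norm $\Or(\alpha)$ minus $I\otimes A$ on the middle block, and it has an exact block encoding with factor $\Or(\alpha)$ and one query. Invert it by QSVT with error $\epsilon/2$ and take the upper right block.
\end{proof}

\section{Construction of the smoothing kernel}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix an even smooth function $b\colon\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_0(\zeta)=\frac1{2\pi}\int b(t)e^{it\zeta}\ud t$. Integration by parts gives $|V_0(\zeta)|\lesssim e^{2|\Im\zeta|}(1+|\zeta|)^{-4}$. Then $V(\zeta)=DV_0(D\zeta)e^{-D\zeta^2}$ satisfies~\eqref{eq:V}.

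Let $\max_{[-\tau,\tau]}|p|=1$ and $k(\zeta)=p(\zeta)e^{-D\zeta^2}$. Since $2q/\tau\le D\tau/8$, the bound~\eqref{eq:BW} gives $|k(y)|\le e^{-Dy^2/2}$ for real $|y|\ge\tau$. So extending $\int_{-\tau}^\tau pV$ to all of $\RR$ changes it by $\lesssim e^{-D\tau^2/2}$. The same bound gives
\[
|k(y\pm i/2)|\le\exp\bigl(D(|y|/8+1/16+1/4-y^2)\bigr)\le e^{D/3-Dy^2/2}.
\]
Shifting the contour in the Fourier integral yields $|\widehat k(t)|\lesssim e^{D/3-|t|/2}$. Therefore
\[
\Bigl|\int_\RR pV\ud y-p(0)\Bigr|=\frac1{2\pi}\Bigl|\int_\RR\widehat k(t)\bigl(b(t/D)-1\bigr)\ud t\Bigr|\lesssim e^{-D/6}\le e^{-D\tau^2/2}.\qedhere
\]
\end{proof}

\section{Complexity estimates for the applications}\label{app:app}

In the upper bounds we rescale $\epsilon$ by a constant. In the lower bounds we use Corollary~\ref{cor:lower}(i) with $z=0$, where $|h(0)|=\hmax$, and only when $r\ge8$. For $r<8$ the terms involving $r$ are dominated by the precision term. The additive $\log(r/\epsilon)$ in $q_*$ is absorbed under the stated hypotheses.

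\begin{proof}[Proof of Corollary~\ref{cor:ode}]
Both functions are bounded by $e^2\hmax$ on $\Re z\ge-2/T$, so Corollary~\ref{cor:strip} gives the upper bound.

For the lower bounds, there is a scalar $w\in\Omega_{\alpha/2}$ with $|h(w)|=\nu$. For the first function it is $w=(\log r)/T$. The second function vanishes at $2\pi i/T$, so we can take $w$ on the segment from $0$ to $2\pi i/T$. Corollary~\ref{cor:lower}(ii) with $z_1=0$ and $z_2=1/T$ gives $q_*=\Omega(\alpha T\log(1/\epsilon))$. For the second function, part (i) with $A=w$ gives $m=\Omega(r)$ and $q_*=\Omega(\alpha Tr)$.

For the first function, let $n=\lceil\log r\rceil$ and let $S$ be the nilpotent shift on $\CC^n$. Take $A=\lambda(I-S)$ and $\psi_j\propto\sin(\pi j/(n+1))$. At $\lambda=4n/T$,
\[
\norm{e^{-TA}}\le e^{-4n}\sum_{k<n}\frac{(4n)^k}{k!}\le e^{-4n}2^ne^{2n}\le e^{-n}\le\nu .
\]
So some $\lambda\in[0,4n/T]$ gives $\norm{e^{-TA}\psi}=\nu$, and then $A\in\cD_{\alpha/2}$. Moreover,
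\[
\norm{(I-S^\dagger)\psi}^2\le\psi^\dagger(2I-S-S^\dagger)\psi=2-2\cos\frac\pi{n+1}\le\frac{\pi^2}{n^2}.
\]
Thus $\norm{A^\dagger\psi}\le4\pi/T$, and part (i) gives $m=\Omega(r)$ and $q_*=\Omega(\alpha Tr)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Rescale so that $\eta=1$ and $r=1/\nu$. Take $F=h$, $\delta=1/2$ and $K=\Or(1)$. Here $g(t)=t^{p-1}e^{-t}/\Gamma(p)$. Formula~\eqref{eq:duhamel} with $T=\infty$ reads
\[
h[B,A](E)\psi=-\int_0^\infty e^{-sB}E\,h_s(A)\psi\ud s,\qquad
h_s(z)=\frac{e^{-s}}{\Gamma(p)}\int_0^\infty(s+t)^{p-1}e^{-t(1+z)}\ud t .
\]
For $\Re z\ge0$, rotate the ray of integration so that $t(1+z)>0$. On the new ray $|t|\le|s+t|\le s+|t|$. With $p'=\min\{p,1\}$, this gives
$|h_s(z)|=\Or\bigl(e^{-s}(1+s)^p|1+z|^{-p'}\bigr)$.
Apply~\eqref{eq:vN} to $(1+z)^{p'}h_s(z)$ and use $\norm{e^{-sB}}\le e^{s/2}$. We get
\[
\norm{h[B,A](E)\psi}=\Or\bigl(\norm E\,\norm{(I+A)^{-p'}\psi}\bigr).
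\]
For $p\le1$ this gives $\kappa=\Or(\alpha)$. For $p>1$, note that $\norm{(I+A)^{it}}\le e^{\pi|t|/2}$ by~\eqref{eq:vN}. The three-lines theorem for $e^{\zeta^2}(I+A)^{-\zeta}\psi$ on $0\le\Re\zeta\le p$ then gives $\norm{(I+A)^{-1}\psi}=\Or(\nu^{1/p})$. So $\kappa=\Or(\alpha r^{1-1/p})$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, the scalar $w=r^{1/p}-1\in\Omega_{\alpha/2}$ has $h(w)=\nu$. Use Corollary~\ref{cor:lower}(i) with $A=w$, and part (ii) with $z_1=0$ and $z_2=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
The matrix $A-\gamma$ is accretive and has a block encoding with factor $2\alpha$. As a function of $A-\gamma$, each of the four transformations is bounded by $2$ on $\Re z\ge-\gamma/2$. Apply Corollary~\ref{cor:strip} with $\delta=\gamma/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Rescale so that $T=1$ and $\alpha\ge1$, and put $\Lambda=\log(1/\epsilon)$. Write $h(z)=e^{k(z)}e^{-\sqrt{z+1}}$, where
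\[
k(z)=\sqrt{z+1}-\sqrt z=\int_0^\infty e^{-tz}\,\frac{1-e^{-t}}{2\sqrt\pi\,t^{3/2}}\ud t .
\]
The density is positive and has total mass $k(0)=1$. So $\norm{e^{\pm k(A)}}\le e$, and $\norm{e^{-\sqrt{A+I}}\psi}=\Theta(\nu)$. Corollary~\ref{cor:strip} with $\delta=1/2$ prepares the state proportional to $e^{-\sqrt{A+I}}\psi$ using $\Or(r)$ state queries and $\Or(\alpha(r+\Lambda))$ matrix queries.

Let $k_\epsilon$ be the same integral restricted to $t\le\epsilon^{-2}$. Then $\norm{e^{k_\epsilon(A)}-e^{k(A)}}=\Or(\epsilon)$. Put $\delta=\epsilon^2\Lambda/2$. Splitting the integral at $t=1/\delta$ gives
\[
|k_\epsilon(z)|\le e+e^{\Lambda/2}\sqrt\delta=\Or(1)\qquad(\Re z\ge-\delta).
\]
By Lemma~\ref{lem:be}, $e^{k_\epsilon(A)}$ has a block encoding with factor $\Or(1)$ and error $\Or(\epsilon)$ that makes $\Or(\alpha\Lambda/\delta)=\Or(\alpha\epsilon^{-2})$ queries. Applying it to the prepared state succeeds with constant probability. This proves the upper bound.

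For the lower bound, the scalar $w=\log^2r\in\Omega_{\alpha/2}$ has $h(w)=\nu$. Theorem~\ref{thm:lower} gives $F$ with $|F|=\Or(1)$ on $|z|\le\delta$ and $\alpha\Lambda/\delta=\Or(q_*)$. As in the proof of Corollary~\ref{cor:lower}, $|F-h|=\Or(\epsilon)$ on $\Omega_{\alpha/2}$.

Suppose that $\delta\ge\delta_0:=C_1\epsilon^2\Lambda$, and take $\epsilon$ so small that $\delta_0\le\epsilon$. On $|z|\le\delta_0/e$, the Taylor polynomial of $F$ of degree $\lceil\Lambda\rceil$ is within $\Or(\epsilon)$ of $F$. Also $\Re h(iy)=1-\sqrt{|y|/2}+\Or(\epsilon)$ for $|y|\le\delta_0/e$. So a polynomial of degree $\lceil\Lambda\rceil$ approximates $\sqrt{|y|}$ on this interval within $\Or(\epsilon)$, with a constant independent of $C_1$.

By Bernstein's theorem~\cite{Ber38}, the best degree-$n$ approximation of $\sqrt{|y|}$ on $[-1,1]$ has error $\Omega(n^{-1/2})$. Hence $\sqrt{C_1}\,\epsilon=\sqrt{\delta_0/\Lambda}=\Or(\epsilon)$, which fails for a large constant $C_1$. We conclude that $\delta<C_1\epsilon^2\Lambda$ and $q_*=\Omega(\alpha\epsilon^{-2})$.
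\end{proof}

\end{document}
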